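# Two Non-Contracting Flows Nearly Collapse Every Compactly Supported Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Vigouroux, Drumetz, Fablet and Rousseau (2026) learn the geometry of a data manifold by training commuting, non-contracting vector fields to carry all samples to a trainable reference point. They state that the mean squared endpoint error stays away from zero when there are fewer fields than intrinsic dimensions, and that a small error forces nearly tangent fields. We determine exactly in which dimensions the first guarantee holds for all manifolds, when non-contraction is Euclidean and, as in their formulation, the reference point and trajectories are unconfined.

For every compactly supported distribution on $\mathbb R^n$, $n\ge2$, **two** fields make the error arbitrarily small. The same holds for any number $2\le k\le n$ of fields. On the data they can all point almost in one prescribed direction, so small error does not imply near-tangency. For data in a hyperplane and $2\le k\le n-1$, the integration-free training objective also has infimum zero over smooth diffeomorphisms. One lower bound survives: the error of a single field has a positive infimum on every $m$-manifold in $\mathbb R^n$ if and only if $m\ge\lfloor n/2\rfloor+2$. Our examples use distant reference points and very fast fields.

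## 1 Introduction

A method built on the manifold hypothesis has to find out how many directions of variation the data possess and where they point. A loss function can answer both questions only if the model class excludes degenerate fits. An unrestricted curve, for example, can pass close to every point of a solid cube.

Vigouroux et al. (2026), cited below as [VDFR], propose a geometric restriction for this purpose. Each sample follows $k$ commuting flows toward a common point, for times given by coherent time functions, and no flow may decrease distances. The intuition is that each flow can then remove only one dimension. Their Theorem 3.3 asserts that on an $m$-manifold the optimal loss is positive for $k<m$. Their Theorem 3.2 asserts that for $k=m$ the fields become tangent as the loss tends to zero.

This raises a question: *how many dimensions can $k$ non-contracting flows approximately remove?* We show that one flow can remove $\lfloor n/2\rfloor+1$ dimensions of flat data, and never more on any manifold. Two flows can remove all $n$. With a free reference point and Euclidean non-contraction, for $1\le k<m\le n$,

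$$
\boxed{\text{the optimal loss is positive on every }m\text{-manifold in }\mathbb R^n\iff k=1\ \text{ and }\ m\ge\lfloor n/2\rfloor+2.}
$$

The paper makes three contributions.

- **A two-field construction in every dimension.** For any compactly supported distribution, we build smooth fields with arbitrarily small loss that satisfy commutativity, time coherence and non-contraction exactly (Theorem 1).
- **A sharp lower bound for one field.** It requires no bound on the speed, the travel time, the trajectories or the reference point (Theorem 2).
- **An extension to the training objective.** For data in a hyperplane, we realize the construction by one global diffeomorphism, in the parametrization that [VDFR] train (Theorem 3).

## 2 Related work

**Non-contracting flows for manifold learning.** The model and both losses studied here are due to [VDFR], the closest earlier work. Liu, Lü and Zuazua (2026, Section 5.2) show that a flow of bounded time and strength cannot compress the variance of a region arbitrarily. Our flows are nearly isometric at each fixed time in use. The collapse comes from letting the time depend on the sample.

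**Recurrence of nonexpansive dynamics.** A non-contracting flow is nonexpansive when run backward. Such dynamics are isometric on their limit sets (Dafermos and Slemrod, 1973). In Euclidean space, the limit sets of bounded trajectories are tori of linear systems (Duvall and Sontag, 2024). We borrow the idea that recurrence forces isometry. Those results concern one fixed flow. A lower bound on the loss must handle a sequence of flows whose recurrent excursions may grow without bound.

**Flat tori and screw lines.** Tompkins (1939) proved that a smooth isometric immersion of a compact flat $d$-manifold in $\mathbb R^n$ requires $n\ge2d$. Von Neumann and Schoenberg (1941) used Fourier analysis to describe curves with translation-invariant distances. Lemma B.3 uses Fourier analysis to obtain the bound $2d$ when distances are invariant only up to an additive error, with a constant independent of the diameter.

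**Large rotations with small strain.** The logarithmic cutoff of a rotation goes back to John (1961). Adding successively faster circle actions to fill space is an idea familiar from Anosov and Katok (1970).

**Positioning.** The table compares the statements of [VDFR] with ours.

| Question | [VDFR] | This paper |
|---|---|---|
| Optimal loss, $2\le k<m$ | positive | zero for every manifold |
| Optimal loss, $k=1<m$ | positive | positive for every manifold iff $m\ge\lfloor n/2\rfloor+2$ (Euclidean condition) |
| Small loss, $2\le k=m<n$ | forces near-tangency | does not, on any manifold |

## 3 Method

### 3.1 Formulation

**Main idea.** Revolving a flow about a distant axis adds a dimension while adding almost no strain. Repeating this gives a nearly isometric flow whose trajectories almost fill a ball in bounded time. This flow still contracts slightly, so we add a weak dilation that commutes with it and makes it exactly non-contracting. The dilation alone is the second field, and it brings all samples to the same scale.

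**Setting and objective.** Let $\rho$ be a compactly supported probability measure on $\mathbb R^n$. For complete commuting fields $F=(F_1,\dots,F_k)$ and $t\in\mathbb R^k$, write $\Phi^t=\Phi_{F_k}^{t_k}\circ\dots\circ\Phi_{F_1}^{t_1}$. Inequalities between vectors are componentwise, and $J$ denotes the Jacobian.

**Definition 1 (Compatible family).** A compatible family consists of smooth complete fields $F_1,\dots,F_k$ on $\mathbb R^n$ and a smooth map $T:\mathbb R^n\to\mathbb R^k$, nonnegative on $\operatorname{supp}\rho$, with three properties.

1. *Commutativity:* $[F_i,F_j]=0$ on $\mathbb R^n$.
2. *Non-contraction:* $JF_i+JF_i^\top\succeq0$ on $\mathbb R^n$.
3. *Time coherence:* $JT\,F=-I_k$ at all points $\Phi^t(x)$ with $x\in\operatorname{supp}\rho$ and $0\le t\le T(x)$.

By time coherence, applying the maps $x\mapsto\Phi_{F_i}^{T_i(x)}(x)$ in succession sends a sample $x$ to $\phi(x)=\Phi^{T(x)}(x)$. The loss and its optimal value are

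$$
\mathcal L(F,T,C)=\int|C-\phi(x)|^2\,d\rho(x),\qquad \mathcal L_k^*(\rho)=\inf\mathcal L(F,T,C),
$$

where the infimum runs over compatible families of $k$ fields and over $C\in\mathbb R^n$.

**Relation to the original definition.** [VDFR] allow non-contraction in conformal metrics $e^{\sigma_i}I_n$ and require time coherence only on the data. We take $\sigma_i=0$, which is the condition their training loss penalizes. They also ask that $T\ge0$ everywhere. Our examples have $T_i\ge1$ on the data, so we may compose each $T_i$ with a smooth nonnegative function equal to the identity on $[1/2,\infty)$. This changes neither the endpoints nor coherence on the data. Our zero-infimum results therefore hold in their class too. Our lower bound concerns $\sigma_i=0$ only.

### 3.2 Theoretical Results

**Theorem 1 (Two fields suffice).** *Let $\rho$ be a compactly supported probability measure on $\mathbb R^n$. Let $2\le k\le n$, let $\nu$ be a unit vector, and let $\varepsilon>0$. There are a compatible family of $k$ fields and a point $C$ with $\mathcal L(F,T,C)<\varepsilon$ such that, for every $i$,*

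$$
0\preceq JF_i+JF_i^\top\preceq\varepsilon I_n\ \text{ on }\mathbb R^n,\qquad 1\le T_i\le5k\ \text{ and }\ \angle(F_i,\nu)\le\varepsilon\ \text{ on }\operatorname{supp}\rho. \tag{1}
$$

*In particular, $\mathcal L_k^*(\rho)=0$.*

By (1), the flows are nearly isometric over the times in use. Adding a positive upper bound on their expansion would therefore not exclude these examples.

**Consequence for tangent recovery.** Let $\operatorname{supp}\rho$ be an $m$-manifold $M$ with $2\le m<n$. Take $k=m$ and choose $\nu$ normal to $M$ at some point. The loss then tends to zero while every field becomes normal at that point. If $M$ lies in a hyperplane, every field can become normal at every point. This disproves [VDFR, Theorem 3.2] in the uniform sense formulated in Step B of its proof.

**Theorem 2 (Sharp threshold for one field).** *Let $\rho$ be a compactly supported probability measure on $\mathbb R^n$, $n\ge2$.*

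*(a) If $\operatorname{supp}\rho$ lies in an affine subspace of dimension $\lfloor n/2\rfloor+1$, then $\mathcal L_1^*(\rho)=0$.*

*(b) If $\operatorname{supp}\rho$ contains a $C^1$ submanifold of dimension $m\ge\lfloor n/2\rfloor+2$, then $\mathcal L_1^*(\rho)>0$.*

Following [VDFR], call a compact connected smooth submanifold with boundary *admissible* if it has a global chart. Flat closed balls are admissible, so Theorems 1 and 2 give a complete classification.

**Corollary 1 (Range of the dimension guarantee).** *Let $1\le k<m\le n$. The inequality $\mathcal L_k^*(\rho)>0$ holds for every $\rho$ whose support is an admissible $m$-manifold in $\mathbb R^n$ if and only if $k=1$ and $m\ge\lfloor n/2\rfloor+2$.*

**Mean error and maximal error.** The *maximal* error does have a positive lower bound for every $k<m$. Fix an embedding $\iota:\mathbb S^k\to M$. By the Borsuk–Ulam theorem, $T\circ\iota$ agrees at some antipodal pair. Both points are moved by the same non-contracting map, so

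$$
\max_M|C-\phi|\ge\tfrac12\min_{\theta}|\iota(\theta)-\iota(-\theta)|>0 .
$$

The proof of [VDFR, Theorem 3.3] passes from a bound of this kind to a bound on the mean, and uniformity is lost in that step. In our examples, the large errors occur on thin layers of arbitrarily small mass.

### 3.3 Training Formulation

In practice, [VDFR] train a diffeomorphism $s$ of $\mathbb R^n$. With $P=[I_k\ \ 0]$, they set

$$
T=Ps,\qquad F(x)=-J_{s^{-1}}(s(x))P^\top,\qquad z_t=s^{-1}\big((1-t)s(x)\big).
$$

Time coherence then holds on all of $\mathbb R^n$, which is a stronger requirement than Definition 1. Their Equation (1) gives the objective

$$
\mathcal J_{k,\alpha}(s)=\mathbb E\Big[\big|F(z_t)T(x)-\partial_tz_t\big|^2+\frac\alpha4\sum_i|T_i(x)F_i(z_t)|^2\sum_l\big(-T_i(x)\lambda_{i,l}(z_t)\big)_+^2\Big].
$$

Here $x\sim\rho$, the time $t$ is uniform on $[0,1]$, and the $\lambda_{i,l}$ are the eigenvalues of $JF_i+JF_i^\top$.

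**Theorem 3 (The training objective).** *Let $\rho$ be a compactly supported probability measure in an affine hyperplane of $\mathbb R^n$, and let $\nu$ be a unit vector parallel to that hyperplane. Let $2\le k\le n-1$ and $\varepsilon>0$. There is a smooth diffeomorphism $s$ of $\mathbb R^n$ whose fields and time functions satisfy (1) and for which $\mathcal J_{k,\alpha}(s)<\varepsilon$ for every $\alpha\ge0$.*

One constant feature is enough for the hyperplane hypothesis. If the data lie in an affine subspace of codimension two, $\nu$ can be chosen normal to the data everywhere.

All proofs are given in Appendix B.

## 4 Consequences for the Experiments

We run no new experiments, but the theorems apply to the benchmarks of [VDFR].

**Linear manifold.** For a three-dimensional linear manifold in $\mathbb R^4$, they report losses of $0.042$ with one field and $0.015$ with two. Both infima are zero, by Theorems 2(a) and 1.

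**Paraboloids.** The datasets with $(m,n)=(8,10)$ and $(20,40)$ have one and nineteen zero coordinates, respectively. On both, the training objective has infimum zero with two fields. On the second, it also approaches zero with twenty fields that are almost normal everywhere.

The dimension and tangent recovery observed on these datasets must therefore depend on the networks or the optimization as well as on the objective.

## 5 Limitations and Future Work

Our constructions use very fast fields and distant reference points, with no bound that is uniform in $\varepsilon$. They do not address models that bound these quantities or networks of fixed size. They also do not show that gradient descent finds such solutions, and they do not contradict statements about exactly zero loss.

Theorem 2(b) is proved by compactness and gives no explicit constant. We have not determined whether Theorem 3 needs its hyperplane hypothesis, and we prove no lower bound for $\mathcal J_{1,\alpha}$.

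## 6 Conclusion

With a free reference point, commutativity, time coherence and Euclidean non-contraction do not make the mean endpoint error a test of intrinsic dimension. One field is limited to $\lfloor n/2\rfloor+1$ dimensions, while two nearly collapse every compactly supported distribution. A general guarantee needs a further restriction on the model or a different loss, such as the maximal error.

## A Appendix - Background

Write $\mathbb T=\mathbb R/\mathbb Z$. The *strain* of a field $B$ is $\sup|\langle v,JB(x)v\rangle|$, taken over all points $x$ and unit vectors $v$.

**Backward flows.** If $JF+JF^\top\succeq0$, then $\langle F(x)-F(y),x-y\rangle\ge0$. Hence, for a compatible family, $\Phi^{-t}$ is $1$-Lipschitz for all $t\ge0$.

**Normalization.** Conjugation by a similarity preserves compatibility, times, strain and angles, and multiplies the losses by a constant. We therefore assume that the data lie in a unit ball.

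**Extending time functions.** It suffices to define $T$ on a flow-invariant open set containing the data. One then multiplies it by a cutoff equal to $1$ near the compact set $\{\Phi^t(x):x\in\operatorname{supp}\rho,\ 0\le t\le T(x)\}$.

**Disc theorem (Palais, 1960).** If $e$ is a smooth embedding of a convex open set $O\subset\mathbb R^d$ into $\mathbb R^d$ and $Q\subset O$ is compact, then some diffeomorphism of $\mathbb R^d$ agrees with $e$ near $Q$.

## B Appendix - Proofs of Theorems

### B.1 Lemmata for the proofs of Theorems 1 and 3

**Lemma B.1 (A nearly isometric flow that almost fills a ball).** *Let $d\ge1$ and $\eta,\delta>0$. There are a smooth compactly supported field $B$ on $\mathbb R^d$, a diffeomorphism $E$ from $\mathbb R\times\mathbb T^{d-1}$ onto an open subset of $\mathbb R^d$, and a vector $\ell\in\mathbb Q^{d-1}$ such that, in the variables $(\tau,\vartheta)$:*

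1. *$B$ has strain at most $\eta$;*
2. *$\partial_\tau E=B\circ E$;*
3. *$E([-2,2]\times\mathbb T^{d-1})$ contains the ball $\{|y|\le2\}$;*
4. *$|\ell_j|\le\delta$ and $|\partial_{\vartheta_j}E+\ell_j\partial_\tau E|\le\delta$ everywhere, for each $j$.*

By property 2, the image of $E$ lies in $\operatorname{supp}B$ and is therefore bounded. All four properties are preserved by translating $\vartheta$.

*Proof.* We induct on $d$. For $d=1$, take a compactly supported $B\ge0$ with $B=1$ on $[-2,2]$ and $|B'|\le\eta$, and put $E(\tau)=\Phi_B^\tau(0)$. Now let $(B,E,\ell)$ be given in dimension $d$.

**Step 1: Revolve about a distant axis.** Choose $R>2$ such that $R+y_1\ge\max\{1,\|B\|_\infty/\eta\}$ on $\operatorname{supp}B$. For $y_1>-R$ and $\theta\in\mathbb T$, set

$$
W(y,\theta)=\big((R+y_1)e^{2\pi i\theta}-R,\ y_2,\dots,y_d\big)\in\mathbb C\times\mathbb R^{d-1}=\mathbb R^{d+1}.
$$

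In these coordinates the Euclidean metric is $|dy|^2+4\pi^2(R+y_1)^2d\theta^2$. Let $\tilde B=W_*B$, extended by zero. In the associated orthonormal frame, the symmetric part of $J\tilde B$ is block diagonal. Its blocks are the symmetric part of $JB$ and the scalar $B_1/(R+y_1)$. Thus $\tilde B$ has strain at most $\eta$.

**Step 2: Add a fast rotation.** Choose an integer $\omega\ge\max\{1,\|B\|_\infty\}/\delta$ with $\omega\ell\in\mathbb Z^{d-1}$. The field $\Omega=W_*(\omega\partial_\theta)$ extends to a rigid rotation of $\mathbb R^{d+1}$. It has zero strain, and $|\Omega(x)|\le2\pi\omega|x-o|$ for $o=(-R,0)$. Put

$$
B^+(x)=\tilde B(x)+\chi(\log|x-o|)\,\Omega(x).
$$

Here $\chi$ is smooth, equals $1$ on a half-line $(-\infty,t_0]$, vanishes for large arguments, and satisfies $|\chi'|\le\eta/(2\pi\omega)$. We take $t_0$ so large that the cutoff equals $1$ near $\operatorname{supp}\tilde B$.

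The gradient of the cutoff has norm at most $\eta/(2\pi\omega|x-o|)$. The second summand therefore has strain at most $\eta$, and it contributes no strain near $\operatorname{supp}\tilde B$. This proves property 1.

**Step 3: Define the coordinates.** Set $\ell_d=1/\omega$ and

$$
E^+(\tau,\vartheta,\vartheta_d)=W\big(E(\tau,\vartheta),\ \omega(\tau-\ell\cdot\vartheta)-\vartheta_d\big).
$$

This is well defined because $\omega\ell$ is integral. It is a diffeomorphism onto an open subset of $\operatorname{supp}\tilde B$, and $\partial_\tau E^+=(\tilde B+\Omega)\circ E^+$. This proves property 2.

A point $x=(\zeta,\bar x)$ with $|x|\le2$ equals $W(y,\theta)$ for some $\theta$, where $y=(|\zeta+R|-R,\bar x)$. Since $|y|\le|x|$, property 3 follows.

For each $j\le d$, the operator $\partial_{\vartheta_j}+\ell_j\partial_\tau$ annihilates the second argument of $W$. Moreover, $W(\cdot,\theta)$ is an isometry. For $j<d$, property 4 is thus inherited from $E$. For $j=d$, the norm in question is $|B\circ E|/\omega\le\delta$. ∎

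**Lemma B.2 (A commuting dilation removes the contraction).** *Let $k\ge2$, $n=N+k-1$ and $0<\eta\le1/2$. Let $B$ be a smooth field on $\mathbb R^N$ with strain at most $\eta/2$, such that $B(\xi)$ and $B(\xi)-JB(\xi)\xi$ are bounded. For $L>0$ and $p=(p_3,\dots,p_k)$, define a diffeomorphism of $\mathbb R^N\times\mathbb R\times\mathbb R^{k-2}$ by*

$$
\Theta(\xi,r,p)=\big(e^{\eta r}\xi,\ L(\eta r+e^{\eta r}-1),\ p\big),
$$

*and put*

$$
F_1=\Theta_*(\partial_r+B),\qquad F_2=\Theta_*\partial_r,\qquad F_i=\Theta_*(\partial_r+\partial_{p_i})\quad(i\ge3).
$$

*These fields are complete and commute. For large $L$:*

1. *$0\preceq JF_i+JF_i^\top\preceq4\eta I_n$ on $\mathbb R^n$;*
2. *at each point $\Theta(\xi,r,p)$ of the closed unit ball, we have $|\xi|\le2$, $|r|\le1$, $|p|\le1$, and every $F_i$ makes an angle at most $\eta$ with $(0,1,0)$.*

*Proof.* Completeness and commutativity are clear in the coordinates $(\xi,r,p)$. Write the ambient coordinates as $(x',z,p)$. Put $\lambda=e^{\eta r}$ and $\kappa=\lambda/(1+\lambda)\in(0,1)$. Then $d\lambda/dz=\kappa/L$, and

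$$
F_2=\big(\eta x',\ L\eta(1+\lambda),\ 0\big),\qquad F_1-F_2=\big(\lambda B(x'/\lambda),\ 0,\ 0\big).
$$

For $i\ge3$, the difference $F_i-F_2$ is constant. For a vector $X=(v,a,b)$ we obtain

$$
\langle X,JF_2X\rangle=\eta|v|^2+\eta\kappa a^2,
$$

$$
\langle X,J(F_1-F_2)X\rangle=\langle v,JB(\xi)v\rangle+\frac{\kappa a}{L}\big\langle v,\,B(\xi)-JB(\xi)\xi\big\rangle .
$$

If $L\eta\ge\sup|B(\xi)-JB(\xi)\xi|$, the second expression has absolute value at most

$$
\tfrac\eta2|v|^2+\eta\kappa|a||v|\le\eta|v|^2+\eta\kappa a^2 .
$$

This proves the first assertion.

On the unit ball, $L\eta|r|\le|z|\le1$. For large $L$ this gives $|r|\le1$, hence $1/2\le\lambda\le2$ and $|\xi|\le2$. The $z$-component of each $F_i$ is at least $L\eta$, while its other components are bounded on the ball independently of $L$. This proves the second assertion. ∎

### B.2 Proof of Theorem 1

Put $d=n-k+1$ and $\eta=\min\{\varepsilon/4,1/2\}$. Assume that the data lie in the unit ball and that $\nu=(0,1,0)\in\mathbb R^d\times\mathbb R\times\mathbb R^{k-2}$.

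**Step 1: Fields.** Let $0<\delta\le1/d$. Take $(B,E,\ell)$ from Lemma B.1 with parameters $\eta/2$ and $\delta$, and apply Lemma B.2 with $N=d$. Writing $\xi=E(\tau,\vartheta)$ gives coordinates $(\tau,\vartheta,r,p)$ on an invariant open set containing the unit ball. On that ball, $|\tau|\le2$. In these coordinates,

$$
F_1=\partial_r+\partial_\tau,\qquad F_2=\partial_r,\qquad F_i=\partial_r+\partial_{p_i}.
$$

The law of each $\vartheta_j$ under $\rho$ has at most countably many atoms. After translating $\vartheta$, we may assume that $1/2$ is not one of them. For $0<\gamma\le1/4$, call a sample *good* if each $\vartheta_j$ has a representative in $[-\frac12+\gamma,\frac12-\gamma]$. The mass of the other samples tends to zero with $\gamma$.

**Step 2: Time functions.** Choose a smooth $b:\mathbb T\to[-\frac12,\frac12]$ with $b(\theta)=\theta$ for $|\theta|\le\frac12-\gamma$. Set $T_1=4-\tau+\sum_j\ell_jb(\vartheta_j)$ and

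$$
T_i=2-p_i\quad(i\ge3),\qquad T_2=5k-r-\sum_{i\ne2}T_i. \tag{2}
$$

Direct differentiation gives $JT\,F=-I_k$. On the data, $1\le T_1\le7$ and $1\le T_i\le3$ for $i\ge3$. Consequently $2k-2\le T_2\le5k$. The family is therefore compatible and satisfies (1).

**Step 3: Loss.** Write $\mathbf 2=(2,\dots,2)$. The endpoint of a sample is

$$
\phi(x)=\Theta\Big(E\big(4+\textstyle\sum_j\ell_jb(\vartheta_j),\ \vartheta\big),\ 5k,\ \mathbf 2\Big).
$$

Define

$$
\Sigma(\theta)=E(4+\ell\cdot\theta,\ \theta),\qquad\theta\in\mathbb R^{d-1}, \tag{3}
$$

and put $C=\Theta(\Sigma(0),5k,\mathbf 2)$. By property 4 of Lemma B.1, each partial derivative of $\Sigma$ has norm at most $\delta$. A good sample thus satisfies $|C-\phi(x)|\le e^{5k\eta}d\delta$.

Every sample satisfies $|C-\phi(x)|\le e^{5k\eta}\operatorname{diam}(\operatorname{supp}B)$, and this bound does not depend on $\gamma$. Hence

$$
\limsup_{\gamma\to0}\mathcal L(F,T,C)\le(e^{5k\eta}d\delta)^2 .
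$$

Choose $\delta$ small, and then $\gamma$ small. ∎

### B.3 Lemma for the proof of Theorem 2

A map $Z$ from an abelian group to $\mathbb R^n$ is *$\epsilon$-stationary* if

$$
\Big|\,|Z(u+h)-Z(v+h)|-|Z(u)-Z(v)|\,\Big|\le\epsilon\qquad\text{for all }u,v,h.
$$

**Lemma B.3 (Coarse Tompkins bound).** *For each $n\ge0$ there is a constant $K_n$ with the following property. Let $2d>n$ and $\epsilon>0$. Let $Z:\mathbb R^d\to\mathbb R^n$ be bounded, Borel, periodic under a lattice of full rank, and $\epsilon$-stationary. Then some line through the origin has an image of diameter at most $K_n\epsilon$.*

*Proof.* We induct on $n$, the case $n=0$ being trivial. Let $R$ be the diameter of the image of $Z$. If $R<200n\epsilon$, any line works. Assume therefore that $R\ge200n\epsilon$, so that

$$
3R\epsilon\le R^2/(64n). \tag{4}
$$

Integrals are taken over the quotient torus with its Haar probability measure. Subtracting a constant, assume $\int Z=0$. For a character $\chi$, let $a_\chi=\int Z\bar\chi\in\mathbb C^n$. The dot product below is complex bilinear.

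**Step 1: The Gram kernel is almost a convolution kernel.** Put $\Delta(u,v)=|Z(u)-Z(v)|^2$ and $G(u,v)=Z(u)\cdot Z(v)$. Then

$$
2G(u,v)=\int\Delta(u,\cdot)+\int\Delta(\cdot,v)-\iint\Delta-\Delta(u,v).
$$

Shifting both arguments by $h$ changes $\Delta$ by at most $2R\epsilon$, and hence changes $G$ by at most $3R\epsilon$. Averaging over $h$ gives, for all $u,v$,

$$
|G(u,v)-\Gamma(u-v)|\le3R\epsilon,\qquad \Gamma(w)=\int G(h+w,h)\,dh=\sum_\chi|a_\chi|^2\chi(w). \tag{5}
$$

**Step 2: One Fourier coefficient is large.** Let $V=\Gamma(0)=\int|Z|^2$. Since $\sup|Z|\ge R/2$, (4) and (5) give $V\ge R^2/8$. Also,

$$
\|G\|_{L^2}=\Big\|\int ZZ^\top\Big\|_{\mathrm F}\ge V/\sqrt n .
$$

By (4) and (5), $\|\Gamma\|_{L^2}\ge V/(2\sqrt n)$. On the other hand, $\|\Gamma\|_{L^2}^2=\sum|a_\chi|^4\le V\max|a_\chi|^2$. Some coefficient $a=a_\chi$ therefore satisfies

$$
|a|^2\ge V/(4n)\ge R^2/(32n). \tag{6}
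$$

The character $\chi$ is nontrivial because $\int Z=0$. Since the torus is connected, $\chi^2$ is also nontrivial.

**Step 3: This coefficient occupies two dimensions.** Multiply the difference in (5) by $\bar\chi(v)$ and integrate in $v$. This gives

$$
\big|Z(u)\cdot a-|a|^2\bar\chi(u)\big|\le3R\epsilon\qquad\text{for every }u. \tag{7}
$$

Multiplying by $\bar\chi(u)$ and integrating again gives $|a\cdot a|\le3R\epsilon\le|a|^2/2$. For $\zeta\in\mathbb C$, it follows that

$$
|\operatorname{Re}(\zeta a)|^2=\tfrac12\big(|\zeta|^2|a|^2+\operatorname{Re}(\zeta^2\,a\cdot a)\big)\ge\tfrac14|\zeta|^2|a|^2 .
$$

Thus $\Pi=\{\operatorname{Re}(\zeta a):\zeta\in\mathbb C\}$ is a two-dimensional plane. In particular $n\ge2$, which settles the case $n=1$. Each unit vector of $\Pi$ has $|\zeta|\le2/|a|$. The orthogonal projection onto $\Pi$ therefore satisfies $|P_\Pi w|\le2|w\cdot a|/|a|$ for $w\in\mathbb R^n$.

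**Step 4: Restrict to a hyperplane.** Write $\chi(u)=e^{2\pi i\omega\cdot u}$ and let $H=\omega^\perp$. Since $\omega$ belongs to the dual lattice, the period lattice meets $H$ in a lattice of rank $d-1$. We have $\chi=1$ on $H$. By (6) and (7), for $u,v\in H$,

$$
|P_\Pi(Z(u)-Z(v))|\le12R\epsilon/|a|\le70\sqrt n\,\epsilon .
$$

Hence $P_{\Pi^\perp}Z|_H$ is a $(1+70\sqrt n)\epsilon$-stationary map into a space of dimension $n-2$. As $2(d-1)>n-2$, the induction hypothesis supplies a line in $H$. We may take

$$
K_n=\max\big\{200n,\ (1+70\sqrt n)K_{n-2}+70\sqrt n\big\}.\qquad∎
$$

### B.4 Proof of Theorem 2

**Part (a).** Let $d=\lfloor n/2\rfloor$ and write $\mathbb R^n=\mathbb C^d\times\mathbb R^{n-2d}$. Take $R$ large and an integer $N\ge R^2$. After a rigid motion, the data have the form $(z,0)$ with

$$
z_j=R+a+ic_j,\qquad a,c_1,\dots,c_d\in[-1,1].
$$

Define the linear field $F$ by $\dot z_j=(1/R+2\pi iN^j)z_j$, with the remaining coordinate, if any, fixed. It is non-contracting.

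Where all $z_j\ne0$, write $z_j=Re^{\tau_j/R}e^{2\pi i\theta_j}$. Then $\dot\tau_j=1$ and $\dot\theta_j=N^j$. On the data, $\tau_j=a+O(1/R)$. The differences $\tau_j-\tau_1$ are conserved, and so are the $\mathbb T$-valued functions

$$
\vartheta_1=N\tau_1-\theta_1,\qquad\vartheta_j=N\theta_{j-1}-\theta_j\quad(2\le j\le d).
$$

Choose a smooth $b:\mathbb T\to[-1,1]$ with $b(\theta)\equiv\theta\pmod1$ outside a short arc. Center the arc at a point that is not an atom of the law of any $\vartheta_j$. Set

$$
T=4-\tau_1+\sum_{j=1}^dN^{-j}b(\vartheta_j).
$$

Then $\nabla T\cdot F=-1$, and $T\ge1$ on the data.

At the endpoint, $\tau_1=4+\sum_jN^{-j}b(\vartheta_j)$, so every $\tau_j$ equals $4+O(1/R)$. If no $\vartheta_j$ lies in the arc, induction on $j$ shows that at the endpoint

$$
\theta_j\equiv\sum_{l>j}N^{j-l}b(\vartheta_l)\pmod1 .
$$

The right side is $O(1/N)$. The endpoint is therefore within $O(1/R)$ of $C=((Re^{4/R},\dots,Re^{4/R}),0)$.

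The remaining samples have error $O(R)$, and their mass tends to zero as the arc shrinks. Shrinking the arc and then letting $R\to\infty$ gives $\mathcal L_1^*(\rho)=0$.

**Part (b).** Suppose that $\mathcal L(F^j,T^j,C^j)\to0$. Let $S^j_t$, $t\ge0$, be the backward flow of $F^j$. It is $1$-Lipschitz, so

$$
|x-S^j_{T^j(x)}C^j|\le|\phi^j(x)-C^j|.
$$

The distance to the orbit $\{S^j_tC^j:t\ge0\}$ thus tends to zero in $L^2(\rho)$. These distance functions are $1$-Lipschitz, so they tend to zero at every point of $\operatorname{supp}\rho$.

Fix a free ultrafilter on the indices $j$, and take all limits in $j$ along it. Every bounded sequence then has a limit. Write $y\rightsquigarrow z$ if $\lim S^j_{h_j}y=z$ for some times $h_j\ge0$.

This relation is reflexive, and it is transitive because the maps are $1$-Lipschitz. It is closed, being the zero set of the Lipschitz function

$$
(y,z)\mapsto\lim_j\inf_{t\ge0}|S_t^jy-z| .
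$$

Any two points of $\operatorname{supp}\rho$ are comparable. Indeed, each is a limit of points $S^j_{t_j}C^j$, and the two sequences of times are ordered along the ultrafilter. Call $y$ and $z$ *equivalent* if $y\rightsquigarrow z\rightsquigarrow y$. The equivalence classes are closed subsets of $\mathbb R^n$.

**Step 1: Some class has Hausdorff dimension at least $m-1$.** The support contains a bi-Lipschitz copy of an open ball $D\subset\mathbb R^m$, which we identify with $D$. If $D$ lies in one class, we are done.

Otherwise take $y,z\in D$ with $z\not\rightsquigarrow y$. The sets $\{w\in D:w\rightsquigarrow y\}$ and $\{w\in D:z\rightsquigarrow w\}$ are disjoint, nonempty and closed in $D$. By connectedness, some $w\in D$ belongs to neither. Consider the open sets

$$
D_1=\{v\in D:w\not\rightsquigarrow v\}\ni y,\qquad D_2=\{v\in D:v\not\rightsquigarrow w\}\ni z .
$$

They are disjoint by comparability, and the rest of $D$ lies in the class of $w$. For every small $e\perp z-y$, the segment from $y+e$ to $z+e$ must therefore meet this class. The part of the class in $D$ thus projects onto a set containing an $(m-1)$-dimensional ball, which proves the claim.

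Denote such a class by $Y$, and translate so that $0\in Y$.

**Step 2: $Y$ is an orbit of an abelian Lie group.** If $h=(h_j)$ is a sequence of nonnegative times and $\lim S^j_{h_j}$ is finite at one point, it defines a $1$-Lipschitz map $f_h$ on $\mathbb R^n$. These maps satisfy $f_gf_h=f_{g+h}=f_hf_g$.

Call $h$ *returning* if $f_h$ is defined and $f_h(0)\in Y$. Equivalently, there is a sequence $\bar h$ with $f_{\bar h}f_h(0)=0$. In that case $\bar h$ is returning too. Sums of returning sequences are returning, and every point of $Y$ is $f_g(0)$ for a returning $g$.

By commutativity, $f_{\bar h}f_h$ fixes every point of $Y$. The restrictions $f_h|_Y$, for returning $h$, therefore form an abelian group $\mathcal G$ of isometries that acts transitively on $Y$. Any map commuting with $\mathcal G$ is determined on $Y$ by its value at $0$. In particular, the action is free.

Each element of $\mathcal G$ extends uniquely to an isometry of the affine hull of $Y$. A limit of such isometries commutes with $\mathcal G$ and sends $0$ into the closed set $Y$, so it belongs to $\mathcal G$. Thus $\mathcal G$ is a closed subgroup of a Euclidean group, and hence a Lie group. Its dimension $d$ is at least the Hausdorff dimension of its orbit $Y$. By Step 1,

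$$
d\ge m-1>n/2 .
$$

Let $\pi:\mathbb R^d\to\mathcal G$ be the exponential homomorphism, scaled so that it is injective on the closed unit ball. Put $\psi(a)=\pi(a)(0)$. This map is smooth and satisfies $|\psi(a)-\psi(a')|=|\psi(a-a')|$. There are therefore constants $\Lambda,c>0$ with

$$
|\psi(a)-\psi(a')|\le\Lambda\|a-a'\|_\infty,\qquad|\psi(a)|\ge c\ \text{ when }|a|=1. \tag{8}
$$

The group $\mathcal G$ need not be compact, so its dimension alone gives no contradiction. We return to the approximating flows.

**Step 3: Almost closed trajectories.** Fix $0<\delta<1$. For $i=1,\dots,d$, choose a returning sequence $g^i$ with $f_{g^i}|_Y=\pi(\delta e_i)$. Put

$$
\tau_j=\sum_i(g_j^i+\bar g_j^i),\qquad x_j(t)=S^j_t(0),\qquad\epsilon_j=|x_j(\tau_j)| .
$$

Then $\lim\epsilon_j=0$. Also $\tau_j>0$ along the ultrafilter, because $\psi(\delta e_1)\ne0$.

Keeping $\tau_j$ fixed, move each $g^i_j$ to a rational multiple of $\tau_j$ in $[0,\tau_j]$, changing $x_j(g^i_j)$ by at most $1/j$. This preserves $f_{g^i}(0)$, and hence $f_{g^i}|_Y$. Write $g_j=(g^1_j,\dots,g^d_j)$.

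Since the backward flow is $1$-Lipschitz,

$$
|x_j(t+\tau_j)-x_j(t)|\le\epsilon_j\qquad(t\ge0). \tag{9}
$$

Let $X_j$ be the $\tau_j$-periodic map that agrees with $x_j$ on $[0,\tau_j)$. For $t,t',h\in[0,\tau_j)$, (9) gives

$$
|X_j(t+h)-X_j(t'+h)|\le|x_j(t+h)-x_j(t'+h)|+2\epsilon_j\le|X_j(t)-X_j(t')|+2\epsilon_j .
$$

By periodicity, the inequality between the outer terms holds for all real $t,t',h$. Applying it with $-h$ shows that $X_j$ is $2\epsilon_j$-stationary.

For $q\in\mathbb Z_{\ge0}^d$, reducing $q\cdot g_j$ modulo $\tau_j$ uses (9) at most $\|q\|_1$ times. Hence $\lim X_j(q\cdot g_j)=\psi(\delta q)$. Every integer vector is a difference of two nonnegative ones, and $X_j(0)=0$. Stationarity therefore gives

$$
\lim_j|X_j(q\cdot g_j)|=|\psi(\delta q)|\qquad(q\in\mathbb Z^d). \tag{10}
$$

**Step 4: Contradiction.** Fix one index $j$ such that $\tau_j>0$, $2\epsilon_j\le\delta$, and (10) holds within $\delta$ for all $q$ with $\|q\|_\infty\le1/\delta+1$. Define

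$$
Z(a)=X_j\big(\lfloor a/\delta\rfloor\cdot g_j\big),\qquad a\in\mathbb R^d,
$$

with componentwise integer parts. This map is bounded and Borel. It is periodic under a lattice of full rank because the ratios $g^i_j/\tau_j$ are rational.

The vector $e=\lfloor(a+h)/\delta\rfloor-\lfloor a/\delta\rfloor-\lfloor h/\delta\rfloor$ lies in $\{0,1\}^d$. For such $e$ and every $t$,

$$
|X_j(t+e\cdot g_j)-X_j(t)|\le|X_j(e\cdot g_j)|+\delta\le(\Lambda+2)\delta .
$$

It follows that $Z$ is $(2\Lambda+5)\delta$-stationary. Since $2d>n$, Lemma B.3 gives a unit vector $a$ with

$$
|Z(a)-Z(0)|\le K_n(2\Lambda+5)\delta .
$$

By (8) and the choice of $j$, however, every unit vector satisfies $|Z(a)-Z(0)|\ge c-(\Lambda+1)\delta$. The constants $c,\Lambda,K_n$ do not depend on $\delta$, so these bounds are contradictory for small $\delta$. ∎

### B.5 Proof of Theorem 3

Put $d=n-k\ge1$ and $\eta=\min\{\varepsilon/4,1/2\}$. Write $\mathbb R^n=\mathbb R^d\times\mathbb R\times\mathbb R\times\mathbb R^{k-2}$. We may assume that the data lie in the unit ball, that their component in the second factor vanishes, and that $\nu=(0,0,1,0)$.

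**Step 1: Use the spare coordinate to measure time.** Let $0<\delta\le1/d$, and take $(B,E,\ell)$ from Lemma B.1 with parameters $\eta/2$ and $\delta$. Apply Lemma B.2 with $N=d+1$ to the field

$$
\hat B(y,w)=(B(y),\delta).
$$

In the resulting coordinates $((y,w),r,p)$, the data satisfy $w=0$ and

$$
y\in A:=E([-2,2]\times\mathbb T^{d-1}).
$$

Writing $y=E(\tau,\vartheta)$, translate $\vartheta$ and define good samples as in Section B.2.

For a diffeomorphism $\Psi$ of $\mathbb R^d$ and a smooth function $h:\mathbb R^d\to\mathbb R$, set

$$
\Xi(v)=\big(\Phi_B^{h(v)}(\Psi(v)),\ \delta h(v)\big),\qquad s^{-1}(T,v)=\Phi^{-T}\big(\Theta(\Xi(v),5k,\mathbf 2)\big),
$$

where $(T,v)\in\mathbb R^k\times\mathbb R^d$. This defines a diffeomorphism of $\mathbb R^n$, since its inverse $s$ is given explicitly by (2) and

$$
v=\Psi^{-1}\big(\Phi_B^{-w/\delta}(y)\big),\qquad T_1=h(v)-w/\delta .
$$

The fields associated with $s$ are exactly $F_1,\dots,F_k$. On the data, $v=\Psi^{-1}(y)$ and $T_1=h(v)$.

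Suppose that $1\le h(v)\le7$ on the data. Then (1) holds as in Section B.2, so the penalty term of $\mathcal J_{k,\alpha}$ vanishes. Differentiating $z_t=s^{-1}((1-t)T,(1-t)v)$ gives

$$
F(z_t)T-\partial_tz_t=\partial_vs^{-1}\big((1-t)T,(1-t)v\big)\,v .
$$

Since $\Phi^{-(1-t)T}$ is $1$-Lipschitz, we conclude that

$$
\mathcal J_{k,\alpha}(s)\le e^{10k\eta}\,\mathbb E\,\big|J\Xi((1-t)v)\,v\big|^2. \tag{11}
$$

We now choose $\Psi$ and $h$ so that this integrand is small on good samples and bounded on the others, uniformly in $\gamma$.

**Step 2: Choose $\Psi$ and $h$.** Let $Q=[-2,2]\times[-\frac14,\frac14]^{d-1}$. The map $E$ embeds $\mathbb R\times(-\frac12,\frac12)^{d-1}$. By the disc theorem, some diffeomorphism $\Psi_0$ of $\mathbb R^d$ agrees with $E$ near $Q$.

Fix a smooth nondecreasing $a_0:\mathbb R\to\mathbb R$ with $a_0(\beta+1)=a_0(\beta)+1$ and $a_0=\frac12$ on $[\frac14,\frac34]$. Put $c_0=\|a_0'\|_\infty\ge1$, an absolute constant. For $0\le\gamma\le\frac14$, let

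$$
a_\gamma(\beta)=(1-4\gamma)a_0(\beta)+4\gamma\beta .
$$

Then $4\gamma\le a_\gamma'\le c_0$, and $a_\gamma$ maps $[-\frac14,\frac14]$ onto $[-\frac12+\gamma,\frac12-\gamma]$.

Fix smooth compactly supported cutoffs $\zeta,\chi:\mathbb R\to[0,1]$. Let $\zeta$ be supported in $(-\frac12,\frac12)$ and equal to $1$ near $[-\frac14,\frac14]$, and let $\chi=1$ near $[-2,2]$. Let $b_\gamma$ be the $1$-periodic function equal to $\zeta a_\gamma$ on $[-\frac12,\frac12]$, so that $|b_\gamma|\le\frac12$. Applying $a_\gamma$ and $b_\gamma$ componentwise, define

$$
H_\gamma(E(\tau,\beta))=E\big(\tau,\ \beta+\chi(\tau)(a_\gamma(\beta)-\beta)\big),
$$

$$
h_\gamma(E(\tau,\beta))=\chi(\tau)\big(4-\tau+\ell\cdot b_\gamma(\beta)\big).
$$

Outside the image of $E$, extend $H_\gamma$ by the identity and $h_\gamma$ by zero. Both maps are jointly smooth in the point and in $\gamma\in[0,\frac14]$, including at $\gamma=0$. For $\gamma>0$, the map $H_\gamma$ is a diffeomorphism with $H_\gamma(A)=A$, because it acts on each angle by a circle diffeomorphism. Take

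$$
\Psi=H_\gamma\circ\Psi_0,\qquad h=h_\gamma\circ\Psi_0 .
$$

**Step 3: Estimate the loss.** For $\gamma>0$, every sample has $v\in\Psi_0^{-1}(A)$. On this set $1\le h\le7$, as required in Step 1. The set lies in a closed ball about the origin that does not depend on $\gamma$. By joint smoothness up to $\gamma=0$, the integrand in (11) is bounded uniformly over $\gamma$, $t$ and all samples.

A good sample has $v\in Q$, and hence $(1-t)v\in Q$. Near $Q$, with $\Sigma$ as in (3),

$$
\Xi(\tau,\beta)=\Big(\Sigma(a_\gamma(\beta)),\ \delta\big(4-\tau+\ell\cdot a_\gamma(\beta)\big)\Big).
$$

Thus $|\partial_\tau\Xi|=\delta$ and $|\partial_{\beta_j}\Xi|\le2c_0\delta$ on $Q$. For good samples this gives $|J\Xi((1-t)v)v|\le2dc_0\delta$. The mass of the other samples tends to zero with $\gamma$, so (11) yields

$$
\limsup_{\gamma\to0}\mathcal J_{k,\alpha}(s)\le\big(2dc_0e^{5k\eta}\delta\big)^2 .
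$$

Choose $\delta$ small, and then $\gamma$ small. The penalty vanishes, so the same $s$ works for every $\alpha$. ∎
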